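\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pzo}{\mathcal P_{0,1}(\mathbb R)}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Weighted Stam Inequalities for Symmetric Laws\\ and Entropic Rates in Boolean Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Boolean independent variables with symmetric laws, we extend Pan's fractional Stam inequality from subset sums to weighted sums and add an explicit remainder. The coefficient of the remainder is optimal for identically distributed summands and subsets of any fixed size. The corresponding entropy power inequality holds under a finite logarithmic moment. We then represent the Fisher informations, and under the same moment condition the entropies, of all weighted sums by one classical random vector. It follows that a linear inequality between finite Fisher informations of such sums holds in general if and only if it holds for multiples of Rademacher variables. Finally, for every centered law of variance one, symmetric or not, we find the exact asymptotics of the relative entropy in the Boolean central limit theorem, assuming only that it is finite initially. We do the same for the Fisher information of the symmetrized law. In both cases the rate is $O(\log n/n)$ if and only if the fourth moment is finite.
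\end{abstract}

\tableofcontents

\section{Introduction}

Write $H(X)=-\int f\log f$ for the entropy of a real random variable with density $f$. By the work of Shannon \cite{Sha} and Stam \cite{Stam}, the entropy power $e^{2H}$ and the reciprocal of the Fisher information are superadditive on independent summands. These inequalities were extended to leave-one-out sums in \cite{ABBN} and to general families of subsets in \cite{MB}. Madiman and Ghassemi \cite{MG} proved the entropy power inequality for fractional partitions, and began to study the set of all values that the entropy powers of subset sums can take.

Subset sums are particular weighted sums $\sum_i\sqrt{t_i}X_i$, and fractional superadditivity would follow from concavity in $t$. For scale mixtures of Gaussians the entropy does have concavity properties of this kind \cite{ENT,EG}. In general it does not: for identically distributed summands even Schur concavity fails \cite{BNT}, also when the law is symmetric and log-concave \cite{MNT}.

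For normalized sums, convergence in entropy is due to Barron \cite{Barron}, and its speed was determined in \cite{BCG}. Free probability has counterparts of the entropy power inequality \cite{SV}, of the monotonicity of entropy \cite{Shl}, and of the rate of convergence \cite{CG}.

In Boolean probability the central limit is the Rademacher law $\bb=\frac12(\delta_{-1}+\delta_1)$ \cite{SW}. The Boolean entropy, due to Pan, and the Boolean Fisher information, due to C\'ebron and Pan (see \cite{CP} for both), are
\begin{equation}\label{eq:def}
\Gamma(\mu)=\int\log|x|\,d\mu(x),\qquad
\Psi(\mu)=\iint\frac{\log x^2-\log y^2}{x^2-y^2}\,d\mu(x)\,d\mu(y).
\end{equation}
Let $X_1,\dots,X_n$ be Boolean independent with symmetric laws, and put $S_A=\sum_{i\in A}X_i$ for $A\subseteq[n]=\{1,\dots,n\}$. Extending the Stam inequality of \cite{CP}, Pan \cite[Theorem 1.1]{Pan} proved that
\begin{equation}\label{eq:pan}
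\frac1{\Psi(S_{[n]})}\ge\sum_A\frac{\beta_A}{\Psi(S_A)}
\end{equation}
for every fractional partition, that is, whenever $\beta_A\ge0$ and $\sum_A\beta_A\one_A=\one_{[n]}$. For bounded variables, the leave-one-out entropy power inequality is deduced there.

Our first result strengthens \eqref{eq:pan}. For $t\in\R_+^n=[0,\infty)^n$ set
\[
S(t)=\sum_{i=1}^n\sqrt{t_i}\,X_i .
\]
With $h_\mu(s)=\int(x^2+s)^{-1}d\mu(x)$, define
\begin{equation}\label{eq:Delta}
\Delta_k(\mu)=k\int_0^\infty s\,h_\mu(s)^{k-1}\Var_\mu\Bigl(\frac1{x^2+s}\Bigr)\,ds,\qquad k=1,2.
\end{equation}
These quantities are nonnegative, and on symmetric laws they vanish only at the dilations of $\bb$. If $\mu(\{0\})=0$, the first has the closed form
\begin{equation}\label{eq:coth}
\Delta_1(\mu)=\iint(u\coth u-1)\,d\mu(x)\,d\mu(y),\qquad u=\log|x/y|.
\end{equation}
We say that $\mu$ has a \emph{finite logarithmic moment} if $\int\log(1+x^2)\,d\mu<\infty$.

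\begin{theorem}\label{thm:stam}
Let $X_1,\dots,X_n$ be Boolean independent self-adjoint variables with symmetric laws. Let $t,t^{(1)},\dots,t^{(J)}\in\R_+^n$ and $\beta_1,\dots,\beta_J\ge0$ satisfy $\sum_j\beta_jt^{(j)}\le t$ coordinatewise. For the numbers $a_j$ specified below, assume that $T=\sum_j\beta_ja_j>0$ and put
\[
\theta=\max_{i\in[n]}\ \frac1T\sum_{j:\,t^{(j)}_i>0}\beta_ja_j\ \in(0,1].
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item With $a_j=1/\Psi(S(t^{(j)}))$,
\begin{equation}\label{eq:stam}
\frac1{\Psi(S(t))+(1-\theta)\Delta_2(S(t))}\ge\sum_{j=1}^J\frac{\beta_j}{\Psi(S(t^{(j)}))}.
\end{equation}
\item If the laws have finite logarithmic moments, then with $a_j=e^{2\Gamma(S(t^{(j)}))}$,
\begin{equation}\label{eq:epi}
e^{2\Gamma(S(t))}\ge e^{(1-\theta)\Delta_1(S(t))}\sum_{j=1}^J\beta_j\,e^{2\Gamma(S(t^{(j)}))}.
\end{equation}
\item Fix $1\le\ell<n$. Let $t=\one_{[n]}$, let the $t^{(j)}$ be the indicators of the $\ell$-element subsets, let $\beta_j=\binom{n-1}{\ell-1}^{-1}$, and let the $X_i$ have a common law. Then $\theta=\ell/n$, and in neither inequality can $1-\theta$ be replaced by a larger constant independent of that law.
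\end{enumerate}
\end{theorem}

Inequality \eqref{eq:pan} is \eqref{eq:stam} for indicator vectors, with the remainder dropped. General vectors show that $1/\Psi(S(t))$ and $e^{2\Gamma(S(t))}$ are concave in $t$. By the counterexamples above, the classical entropy power does not have this property.

One may then ask for all the inequalities satisfied by the numbers $\Psi(S_A)$. The next theorem determines the linear ones.

\begin{theorem}\label{thm:coupling}
Let $X_1,\dots,X_n$ be Boolean independent self-adjoint variables with symmetric laws. There is a classical random vector $V$ in $\R_+^n$ such that, for all $t\in\R_+^n$,
\[
\Psi(S(t))=\E\frac1{\langle t,V\rangle},\qquad m_2(S(t))=\E\langle t,V\rangle,
\]
where $m_2$ denotes the second moment. If the laws have finite logarithmic moments, then also
\[
2\Gamma(S(t))=\E\log\langle t,V\rangle .
\]
Consequently, given real coefficients $(c_A)_{\emptyset\ne A\subseteq[n]}$, the inequality $\sum_Ac_A\Psi(S_A)\ge0$ holds for all such families with finite Fisher informations if and only if
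\begin{equation}\label{eq:scalar}
\sum_A\frac{c_A}{\sum_{i\in A}v_i}\ge0\qquad\text{for all }v\in(0,\infty)^n .
\end{equation}
\end{theorem}

Corollary \ref{cor:hull} extends this to convex inequalities involving entropies and variances as well. Already for $n=3$ we obtain inequalities that do not follow from \eqref{eq:pan}; see Example \ref{ex:pop}.

We turn to the central limit theorem. Let $\Pzo$ be the set of centered laws of variance one. For $\mu\in\Pzo$, let $\mu_n$ be the law of $n^{-1/2}(X_1+\dots+X_n)$, where the $X_i$ are Boolean independent with law $\mu$. The relative quantities are
\[
\Gamma(\mu_n\mid\bb)=-\Gamma(\mu_n),\qquad\Psi(\mu_n\mid\bb)=\Psi(\mu_n)-1.
\]
Upper bounds were first given in \cite{CP}. Under a finite fourth moment, and when they are finite initially, Pan \cite[Theorems 1.3 and 1.4]{Pan} found their coefficients at order $\log n/n$, with $\mu$ symmetric in the case of $\Psi$. Rates in the L\'evy distance under weaker moment conditions are studied in \cite{MS}.

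We remove the fourth moment and the symmetry. For a nonsymmetric law, $\Psi$ always means the double integral in \eqref{eq:def}. This is the Fisher information of the symmetrized law, and it differs from the nonsymmetric de Bruijn derivative mentioned in \cite{CP}. Write $m_k(\mu)$ for the moments of $\mu$, and set
\[
P(x)=\begin{cases}x^2-m_3(\mu)x-1,&m_4(\mu)<\infty,\\ x^2-1,&m_4(\mu)=\infty,\end{cases}
\qquad
\kappa_k(w)=\int_0^\infty\frac{k\,dv}{(w+v)(1+v)^{k+1}} .
\]

\begin{theorem}\label{thm:clt}
Let $\mu\in\Pzo$ have at least three points in its support. As $n\to\infty$,
\begin{align*}
\Gamma(\mu_n\mid\bb)&\sim\frac1{2n}\int P(x)^2\,\kappa_1\Bigl(\frac{1+x^2}n\Bigr)\,d\mu(x)&&\text{if }\Gamma(\mu)>-\infty,\\
\Psi(\mu_n\mid\bb)&\sim\frac1{n}\int P(x)^2\,\kappa_2\Bigl(\frac{1+x^2}n\Bigr)\,d\mu(x)&&\text{if }\Psi(\mu)<\infty,
\end{align*}
and the right-hand sides tend to zero. If $\mu\in\Pzo$ is supported on two points, then
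\[
n\Gamma(\mu_n\mid\bb)\to\tfrac14m_3(\mu)^2,\qquad n\Psi(\mu_n\mid\bb)\to\tfrac23m_3(\mu)^2 .
\]
\end{theorem}

Corollary \ref{cor:rates} recovers Pan's two expansions from this theorem, shows that the fourth moment is necessary for the rate $\log n/n$, and gives explicit constants for power tails.

\medskip
\noindent\textbf{Organization of the paper.} Section \ref{sec:prelim} collects the transforms and integral formulas we need. Section \ref{sec:stam} contains the proofs of Theorems \ref{thm:stam} and \ref{thm:coupling} and their consequences. Theorem \ref{thm:clt} is proved in Section \ref{sec:clt}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Boolean convolution}

For a probability measure $\mu$ on $\R$ and $\operatorname{Im}z>0$, let
\[
G_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad K_\mu(z)=z-\frac1{G_\mu(z)}.
\]
The Boolean convolution is defined by $K_{\mu\uplus\nu}=K_\mu+K_\nu$. It is the law of a sum of Boolean independent variables; see \cite{SW}, and \cite{Franz} for unbounded operators. It preserves symmetry, since $\mu$ is symmetric exactly when $K_\mu(-\bar z)=-\overline{K_\mu(z)}$.

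Let $D_c\mu$ be the image of $\mu$ under $x\mapsto cx$. Our statements concern only laws: the law of $S(t)$ is the Boolean convolution of the dilations by $\sqrt{t_i}$ of the laws of the $X_i$. We apply the same notation to a variable and to its law.

If $\mu\in\Pzo$, then $K_\mu=G_\nu$ for a probability measure $\nu$ \cite{SW}. The law $\mu_n$ belongs to $\Pzo$ and satisfies
\begin{equation}\label{eq:flow}
1/G_{\mu_n}(z)=z-\sqrt n\,G_\nu(\sqrt n\,z).
\end{equation}
If moreover $m_4(\mu)<\infty$, then (see \cite[Section 2.2]{Pan})
\begin{equation}\label{eq:moments}
m_1(\nu)=m_3(\mu),\qquad m_2(\nu)=m_4(\mu)-1.
\end{equation}

\subsection{Complete Bernstein functions}

A \emph{Stieltjes function} is a function on $(0,\infty)$ of the form $b+\int_{[0,\infty)}(s+x)^{-1}d\sigma(x)$, where $b\ge0$ and $\sigma$ is a positive measure with $\int(1+x)^{-1}d\sigma<\infty$. A function $f$ is \emph{complete Bernstein} if $f(s)/s$ is Stieltjes. We use two standard facts.
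\begin{itemize}
\item A positive function is complete Bernstein if and only if its reciprocal is Stieltjes \cite[Theorem 7.3]{SSV}.
\item A nonnegative nondecreasing function on $(0,\infty)$ is complete Bernstein if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane \cite[Theorem 6.2]{SSV}.
\end{itemize}
As in \cite{Pan}, put $r_\mu(s)=1/h_\mu(s)-s$ for $s>0$.

\begin{lemma}\label{lem:r}
For every probability measure $\mu$ there is a positive measure $\sigma$ such that
\begin{equation}\label{eq:r}
r_\mu(s)=\int_{[0,\infty)}\frac s{s+x}\,d\sigma(x),\qquad\int\frac{d\sigma(x)}{1+x}<\infty .
\end{equation}
In particular, $r_\mu$ is nonnegative, nondecreasing and concave, and $r_\mu(s)/s$ is nonincreasing. Conversely, every function of this form is $r_\mu$ for a symmetric law $\mu$.
\end{lemma}

\begin{proof}
Since $h_\mu$ is Stieltjes, $1/h_\mu(s)=bs+\int s(s+x)^{-1}d\sigma(x)$. Here $b=1$, because $sh_\mu(s)\to1$ as $s\to\infty$. Conversely, if $r$ has the form \eqref{eq:r}, then $1/(s+r(s))$ is Stieltjes and is equivalent to $1/s$ at infinity. It therefore equals $\int(s+x)^{-1}d\rho(x)$ for a probability measure $\rho$ on $[0,\infty)$. Take for $\mu$ the symmetric law whose image under $x\mapsto x^2$ is $\rho$.
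\end{proof}

\begin{lemma}\label{lem:add}
If $X_1,\dots,X_n$ are Boolean independent with symmetric laws, then
\begin{equation}\label{eq:add}
r_{S(t)}(s)=\sum_{i:\,t_i>0}t_i\,r_{X_i}(s/t_i).
\end{equation}
If each $X_i$ has a finite logarithmic moment, so does $S(t)$.
\end{lemma}

\begin{proof}
For symmetric $\mu$ we have $G_\mu(i\sqrt s)=-i\sqrt s\,h_\mu(s)$, so $K_\mu(i\sqrt s)=-ir_\mu(s)/\sqrt s$. Hence $r$ is additive under Boolean convolution of symmetric laws. The definition gives $r_{D_{\sqrt\tau}\mu}(s)=\tau r_\mu(s/\tau)$, and \eqref{eq:add} follows. Next, by Tonelli's theorem,
\begin{equation}\label{eq:logmoment}
\int\log(1+x^2)\,d\mu=\int_1^\infty\Bigl(\frac1s-h_\mu(s)\Bigr)ds=\int_1^\infty\frac{r_\mu(s)}{s+r_\mu(s)}\,\frac{ds}s .
\end{equation}
The map $r\mapsto r/(s+r)$ is subadditive on $[0,\infty)$, and dilations preserve finiteness of the logarithmic moment. This proves the second assertion.
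\end{proof}

\subsection{Entropy, Fisher information and the remainders}

The kernel defining $\Psi$ is read as $x^{-2}$ when $x^2=y^2\neq0$, and as $+\infty$ when $xy=0$. Under a finite logarithmic moment, $\Gamma(\mu)\in[-\infty,\infty)$. The formulas \eqref{eq:integrals} below come from \cite[Section 2.4]{Pan}; we prove them in the generality we need.

\begin{lemma}\label{lem:integrals}
For every probability measure $\mu$,
\begin{equation}\label{eq:integrals}
\Psi(\mu)=\int_0^\infty h_\mu(s)^2\,ds,\qquad
2\Gamma(\mu)=\int_0^\infty\Bigl(\frac1{1+s}-h_\mu(s)\Bigr)ds,
\end{equation}
where the second formula assumes a finite logarithmic moment. Moreover,
\begin{equation}\label{eq:Delta2}
\Delta_k(\mu)=k\int_0^\infty s\,r_\mu'(s)\,h_\mu(s)^{k+1}\,ds,
\end{equation}
and \eqref{eq:coth} holds if $\mu(\{0\})=0$. Finally, $\Delta_2(\mu)\le2\Psi(\mu)$, and $\Delta_1(\mu)<\infty$ if $\log|x|$ is $\mu$-integrable.
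\end{lemma}

\begin{proof}
We have
\[
\frac{\log a-\log b}{a-b}=\int_0^\infty\frac{ds}{(a+s)(b+s)},\qquad
\log a=\int_0^\infty\Bigl(\frac1{1+s}-\frac1{a+s}\Bigr)ds .
\]
Put $a=x^2$, $b=y^2$ and apply Tonelli's theorem to obtain \eqref{eq:integrals}. For the entropy, apply it separately on $\{|x|\le1\}$ and on $\{|x|>1\}$; the latter contribution is finite.

Differentiating $s+r_\mu=1/h_\mu$ gives
\[
r_\mu'h_\mu^2=-h_\mu'-h_\mu^2=\Var_\mu\bigl((x^2+s)^{-1}\bigr),
\]
which proves \eqref{eq:Delta2}. For \eqref{eq:coth}, write the variance as half the mean squared difference of two independent copies, and use
\[
\int_0^\infty s\Bigl(\frac1{a+s}-\frac1{b+s}\Bigr)^2ds=\frac{a+b}{a-b}\log\frac ab-2 .
\]
The last two assertions follow from $sr_\mu'\le r_\mu\le1/h_\mu$ and $u\coth u-1\le|u|$.
\end{proof}

\section{Weighted Stam and entropy power inequalities}\label{sec:stam}

\subsection{The inequalities with remainder}

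The choice of weights in Jensen's inequality below follows the proof of \eqref{eq:pan} in \cite{Pan}. The additional ingredient is the joint concavity of $(s,\tau)\mapsto\tau r(s/\tau)$, used in the spirit of the marginal inequalities of \cite{BL}. It accommodates arbitrary weights, and it lets us evaluate $r$ at $\theta s$ instead of $s$, which produces the remainder.

\begin{proof}[Proof of Theorem \ref{thm:stam}]
Discard the indices $j$ with $\beta_ja_j=0$. This changes neither $T$ nor $\theta$, and the hypothesis on $t$ still holds. The remaining $t^{(j)}$ are nonzero, so $\theta>0$. Put
\[
c_j=\frac{a_j}T\in(0,\infty),\qquad w_j=\beta_jc_j,\qquad g_j(s)=c_j\,h_{S(t^{(j)})}(c_js).
\]
Then $\sum_jw_j=1$, and $g_j$ is the function $h$ of the variable $c_j^{-1/2}S(t^{(j)})$. Write $r=r_{S(t)}$, $h=h_{S(t)}$ and
\[
H(s)=\frac1{s+r(\theta s)} .
\]

\medskip
\noindent\textbf{An upper bound for $H$.}
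For $s,\tau>0$ let $R_i(s,\tau)=\tau r_{X_i}(s/\tau)$, and let $R_i(s,0)=0$. By Lemma \ref{lem:r}, $R_i$ is nondecreasing in each variable. On $(0,\infty)^2$ it is the perspective of a concave function, so it is concave and homogeneous of degree one, hence superadditive. Let $J_i=\{j:t_i^{(j)}>0\}$. If $J_i\neq\emptyset$, then
\[
\sum_j\beta_jR_i(c_js,t_i^{(j)})
=\sum_{j\in J_i}R_i(w_js,\beta_jt_i^{(j)})
\le R_i\Bigl(s\sum_{j\in J_i}w_j,\ \sum_{j\in J_i}\beta_jt_i^{(j)}\Bigr)
\le R_i(\theta s,t_i).
\]
If $J_i=\emptyset$, the left-hand side is zero and the final bound still holds. Sum over $i$, use \eqref{eq:add}, and add $s=\sum_j\beta_jc_js$ to both sides. This gives
\[
\frac1{H(s)}\ge\sum_j\beta_j\bigl(c_js+r_{S(t^{(j)})}(c_js)\bigr)=\sum_j\frac{w_j}{g_j(s)} .
\]
Since $x\mapsto x^{-k}$ is decreasing and convex, $H^k\le\sum_jw_jg_j^k$ for $k=1,2$.

\medskip
\noindent\textbf{A lower bound for $H$.}
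The tangent line inequality for $x^{-k}$ at $x=s+r(s)$ gives
\[
H(s)^k\ge h(s)^k+k\,h(s)^{k+1}\bigl(r(s)-r(\theta s)\bigr).
\]
By concavity, $r(s)-r(\theta s)\ge(1-\theta)sr'(s)$. Together with the upper bound, this yields
\begin{equation}\label{eq:pointwise}
h(s)^k+(1-\theta)\,k\,s\,r'(s)\,h(s)^{k+1}\le\sum_jw_j\,g_j(s)^k,\qquad s>0.
\end{equation}

\medskip
\noindent\textbf{Integration.}
In case (i), $\int_0^\infty g_j^2\,ds=c_j\Psi(S(t^{(j)}))=1/T$. Integrating \eqref{eq:pointwise} with $k=2$ and using Lemma \ref{lem:integrals}, we get
\[
\Psi(S(t))+(1-\theta)\Delta_2(S(t))\le1/T .
\]
In case (ii), all the sums have finite logarithmic moments by Lemma \ref{lem:add}, and
\[
\int_0^\infty\Bigl(\frac1{1+s}-g_j(s)\Bigr)ds=2\Gamma(S(t^{(j)}))-\log c_j=\log T .
\]
Subtract both sides of \eqref{eq:pointwise} with $k=1$ from $(1+s)^{-1}$ and integrate. We obtain
\[
2\Gamma(S(t))\ge\log T+(1-\theta)\Delta_1(S(t)).
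\]
In both cases the remainder is finite by Lemma \ref{lem:integrals}. This proves (i) and (ii).

\medskip
\noindent\textbf{Optimality.}
In the setting of (iii), the $a_j$ are all equal and $\sum_j\beta_j=n/\ell$. Hence $c_j=\theta=\ell/n$. Also $r_{S(t^{(j)})}=\theta r$, so $g_j=H$. The deficits without remainder, namely $2\Gamma(S(t))-\log T$ in (ii) and $1/T-\Psi(S(t))$ in (i), are therefore exactly
\[
\delta_k=\int_0^\infty(H^k-h^k)\,ds,
\]
with $k=1$ and $k=2$ respectively.

Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Since
\[
s^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac s{s+x}\,x^{\alpha-1}\,dx,
\]
Lemma \ref{lem:r} provides a symmetric law with $r_{X_i}(s)=(1+\varepsilon s^\alpha)/n$. By \eqref{eq:logmoment} and \eqref{eq:integrals}, its logarithmic moment, entropy and Fisher information are finite. For this law,
\[
h(s)=\frac1{1+s+\varepsilon s^\alpha},\qquad H(s)=\frac1{1+s+\varepsilon\theta^\alpha s^\alpha}.
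\]
Let $C=k\int_0^\infty s^\alpha(1+s)^{-k-1}ds<\infty$. By dominated convergence, with the integrand of $C$ as majorant,
\[
\frac{\delta_k}\varepsilon\to(1-\theta^\alpha)C,\qquad\frac{\Delta_k(S(t))}\varepsilon\to\alpha C\qquad(\varepsilon\downarrow0).
\]
Any admissible coefficient is thus at most $(1-\theta^\alpha)/\alpha$. Letting $\alpha\uparrow1$ proves (iii).
\end{proof}

\begin{corollary}\label{cor:concave}
Let $X_1,\dots,X_n$ be Boolean independent with symmetric laws. Let $N=1/\Psi$, or let $N=e^{2\Gamma}$ and assume finite logarithmic moments.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The function $t\mapsto N(S(t))$ is concave on $\R_+^n$. If the $X_i$ have a common law, it is Schur concave.
\item If $\beta_A\ge0$ and $\sum_A\beta_A\one_A\le\one_{[n]}$, then $N(S_{[n]})\ge\sum_A\beta_AN(S_A)$.
\item Suppose that every $N(X_i)$ is positive and that $\beta$ is a fractional partition giving positive weight to a nonempty proper subset. Then equality holds in \textup{(b)} if and only if the law of each $X_i$ is a dilation of $\bb$.
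\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow by dropping the remainder in Theorem \ref{thm:stam}; the case $T=0$ is trivial. A concave function invariant under permutations is Schur concave.

For (c), note that $h_{S_A}\le h_{X_i}$ when $i\in A$, so $N(S_A)>0$ for every nonempty $A$. Suppose that $\theta=1$. Then some index lies in every nonempty set of positive weight, so these weights sum to one. Every index must then lie in all these sets, contrary to the hypothesis. Hence $\theta<1$, and equality forces $\Delta_k(S_{[n]})=0$ for the relevant $k$. By \eqref{eq:Delta2}, $\sum_ir_{X_i}$ is constant. Its terms are nondecreasing, so each is a constant $v_i$, and $X_i$ has law $D_{\sqrt{v_i}}\bb$. Conversely, for such laws $N(S_A)=\sum_{i\in A}v_i$, and equality holds.
\end{proof}

\begin{remark}
Symmetry cannot simply be omitted from Theorem \ref{thm:stam}. Indeed, $\delta_1\uplus\delta_{-1}=\delta_0$, while $N(\delta_{\pm1})=1$ and $N(\delta_0)=0$ for both choices of $N$.
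\end{remark}

\subsection{A classical representation of weighted sums}

The correspondence between complete Bernstein functions, subordinators and mixtures of exponential laws is classical \cite{SSV}. In noncommutative probability, multiplication by an exponential variable has been used to study Cauchy transforms \cite{Jurek} and Boolean stable laws \cite{AH}, and the same class of subordinators has been related to free convolution semigroups \cite{Kuz}. Here we stop independent subordinators at a common exponential time and divide by that time.

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
\noindent\textbf{Construction.}
Let $\sigma_i$ represent $r_{X_i}$ as in \eqref{eq:r}. For $\lambda>0$ set
\[
\phi_i(\lambda)=\lambda\,r_{X_i}(1/\lambda)=\int_{[0,\infty)}\frac\lambda{1+\lambda x}\,d\sigma_i(x).
\]
For $x>0$,
\[
\frac\lambda{1+\lambda x}=\int_0^\infty(1-e^{-\lambda y})\,x^{-2}e^{-y/x}\,dy .
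\]
Thus $\phi_i$ is a finite function of L\'evy--Khintchine form, with drift $\sigma_i(\{0\})$ and no killing term. There is therefore a subordinator $Z_i$, that is, a nondecreasing L\'evy process, with
\[
\E e^{-\lambda Z_i(u)}=e^{-u\phi_i(\lambda)};
\]
see \cite[Chapter 5]{SSV}. Take $Z_1,\dots,Z_n$ and a standard exponential variable $U$, all classically independent, and put
\[
V_i=\frac{Z_i(U)}U .
\]
Fix $t$ and write $r=r_{S(t)}$, $Z=\sum_it_iZ_i$ and $W=\langle t,V\rangle=Z(U)/U$. By \eqref{eq:add}, the subordinator $Z$ has Laplace exponent
\[
\sum_{i:\,t_i>0}\phi_i(t_i\lambda)=\lambda\,r(1/\lambda).
\]

\medskip
\noindent\textbf{Fisher information.}
Conditioning on $U=u$ and substituting $u=\lambda s$, we find
\[
\E e^{-\lambda W}=\int_0^\infty e^{-u}e^{-\lambda r(u/\lambda)}\,du=\lambda\int_0^\infty e^{-\lambda(s+r(s))}\,ds .
\]
Integrate over $\lambda\in(0,\infty)$. By Tonelli's theorem and \eqref{eq:integrals},
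\[
\E\frac1W=\int_0^\infty\frac{ds}{(s+r(s))^2}=\Psi(S(t)),
\]
where the value $+\infty$ is allowed.

\medskip
\noindent\textbf{Variance and entropy.}
Let $\xi$ be a classical variable with the law of $S(t)$, independent of $U$. Then
\[
\E e^{-\lambda Z(U)}=\frac1{1+\lambda r(1/\lambda)}=\frac{h_{S(t)}(1/\lambda)}\lambda=\E\frac1{1+\lambda\xi^2}=\E e^{-\lambda U\xi^2}.
\]
So $UW=Z(U)$ has the law of $U\xi^2$. Since $\E Z(u)=u\,\E Z(1)$ in $[0,\infty]$,
\[
\E W=\E Z(1)=\E Z(U)=\E\xi^2 .
\]
Under finite logarithmic moments, $\log^+\xi^2$ is integrable by Lemma \ref{lem:add}. As $\log U$ is integrable, we have in $[-\infty,\infty)$
\[
\E\log W=\E\log(UW)-\E\log U=\E\log(U\xi^2)-\E\log U=2\Gamma(S(t)).
\]

\medskip
\noindent\textbf{Linear inequalities.}
If $X_i$ has law $D_{\sqrt{v_i}}\bb$, then $r_{X_i}\equiv v_i$, and $S(t)$ has law $D_{\sqrt{\langle t,v\rangle}}\bb$. Hence \eqref{eq:scalar} is necessary. Conversely, if every $\Psi(X_i)$ is finite, then the variables $1/V_i$ are integrable, and in particular $V\in(0,\infty)^n$ almost surely. Evaluate \eqref{eq:scalar} at $v=V$ and take expectations.
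\end{proof}

\begin{corollary}\label{cor:hull}
Fix nonzero $t^{(1)},\dots,t^{(J)}\in\R_+^n$. Let $\mathcal R\subset\R^{3J}$ be the set of vectors
\[
\bigl(\Psi(S(t^{(j)})),\ 2\Gamma(S(t^{(j)})),\ m_2(S(t^{(j)}))\bigr)_{j\le J}
\]
arising from Boolean independent symmetric variables with finite variances and finite Fisher informations. Then $\mathcal R$ has the same convex hull as
\[
\mathcal R_0=\Bigl\{\bigl(\langle t^{(j)},v\rangle^{-1},\ \log\langle t^{(j)},v\rangle,\ \langle t^{(j)},v\rangle\bigr)_{j\le J}:v\in(0,\infty)^n\Bigr\}.
\]
\end{corollary}

\begin{proof}
Dilations of $\bb$ show that $\mathcal R_0\subseteq\mathcal R$. By Theorem \ref{thm:coupling}, each point of $\mathcal R$ is the mean of an integrable random vector with values in $\mathcal R_0$. In finite dimension such a mean belongs to the convex hull of $\mathcal R_0$ \cite[Theorem 10.2.6]{Dudley}.
\end{proof}

The corollary identifies the convex hull of $\mathcal R$; we do not describe $\mathcal R$ itself.

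\begin{example}[An inequality not implied by \eqref{eq:pan}]\label{ex:pop}
Popoviciu's inequality \cite{Pop} states that a convex function $f$ satisfies
\[
\sum_{i=1}^3f(v_i)+3f\Bigl(\frac{v_1+v_2+v_3}3\Bigr)\ge2\sum_{i<j}f\Bigl(\frac{v_i+v_j}2\Bigr).
\]
Take $f(v)=1/v$. For three Boolean independent symmetric variables with finite Fisher informations, Theorem \ref{thm:coupling} gives
\[
\sum_{i=1}^3\Psi(X_i)+9\,\Psi(X_1+X_2+X_3)\ge4\sum_{i<j}\Psi(X_i+X_j).
\]
Now assign the values $1$, $\frac12$, $\frac14$ to the subsets of size $1$, $2$, $3$. Their reciprocals equal $|A|$ on proper subsets and exceed $3$ on $[3]$. These values therefore satisfy every instance of \eqref{eq:pan}, for $[3]$ and for its subsets. They violate the inequality above, since $3+\frac94<6$.
\end{example}

The classical entropy power is concave along the heat flow \cite{Costa}. Toscani's conjecture that all its derivatives alternate in sign was disproved by Gu and Sellke \cite{GS}. Its Boolean analogue holds, and the added variable need not be Rademacher.

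\begin{corollary}
Let $X,Y$ be Boolean independent with symmetric laws and finite logarithmic moments, and let $\Gamma(Y)>-\infty$. Then $f(\tau)=e^{2\Gamma(X+\sqrt\tau\,Y)}$ is a complete Bernstein function. In particular, $(-1)^{k-1}f^{(k)}\ge0$ on $(0,\infty)$ for all $k\ge1$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:coupling}, $f(\tau)=\exp\E\log(V_1+\tau V_2)$, where $V_2>0$ almost surely and $\log(V_1+V_2)$ is integrable. Thus $f$ is positive and nondecreasing. For $z$ in a compact subset of $\mathbb C\setminus(-\infty,0]$, the ratio $|V_1+zV_2|/(V_1+V_2)$ is bounded above and below by positive constants. Hence the same formula, with the principal logarithm, extends $f$ holomorphically. For $\operatorname{Im}z>0$, the argument of $f(z)$ is $\E\arg(V_1+zV_2)\in(0,\pi)$. So $f$ is complete Bernstein. The signs follow by differentiating its representation $b\tau+\int\tau(\tau+x)^{-1}d\sigma(x)$.
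\end{proof}

\section{Rates in the entropic Boolean central limit theorem}\label{sec:clt}

\subsection{The transform of the normalized sum}

Fix $\mu\in\Pzo$, and let $K_\mu=G_\nu$. We start from the same transform computation as \cite[Section 4.2]{Pan}. We then use monotonicity in $n$ in place of the expansion there, which requires a fourth moment. For $y>0$ put
\[
I(y)=\int\frac{d\nu(x)}{x^2+y},\qquad R(y)=\int\frac{x\,d\nu(x)}{x^2+y},\qquad p(y)=1-yI(y)=\int\frac{x^2\,d\nu(x)}{x^2+y}.
\]
Then $G_\nu(i\sqrt y)=-R-i\sqrt y\,I$, so \eqref{eq:flow} gives
\[
1/G_{\mu_n}\bigl(i\sqrt{y/n}\bigr)=\sqrt n\,\bigl(R+i\sqrt y\,(I+1/n)\bigr).
\]
Since $h_{\mu_n}(s)=-s^{-1/2}\operatorname{Im}G_{\mu_n}(i\sqrt s)$, it follows that
\begin{equation}\label{eq:qn}
\frac1{h_{\mu_n}(y/n)}=1+\frac yn-q_n(y),\qquad q_n=p-\frac{R^2}{I+1/n}.
\end{equation}
Set $q_\infty=p-R^2/I$. The Cauchy--Schwarz inequality gives $R^2\le Ip$, and so
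\begin{equation}\label{eq:sandwich}
0\le q_\infty\le q_n\le q_1=1-r_\mu\le p .
\end{equation}
Note that $p(y)\to0$ as $y\to\infty$. We shall compare $q_n$ with
\[
Q(y)=\int\frac{P(x)^2}{1+x^2+y}\,d\mu(x),
\]
which is bounded on $[0,\infty)$ because $m_2(\mu)=1$. When $m_4(\mu)<\infty$, expanding the square and using \eqref{eq:moments} gives
\begin{equation}\label{eq:P2}
\int P^2\,d\mu=m_4(\mu)-1-m_3(\mu)^2=\Var(\nu).
\end{equation}

\begin{lemma}\label{lem:q}
Suppose that the support of $\mu$ has at least three points. There is a constant $C$ with the following property: for every $\varepsilon\in(0,1)$ there is $M\ge1$ such that
\[
(1-\varepsilon)Q(y)\le q_n(y)\le(1+\varepsilon)Q(y)+\frac C{n+y}\qquad\text{for all }y\ge M,\ n\ge1 .
\]
\end{lemma}

\begin{proof}
Assume first that $m_4(\mu)<\infty$. As $y\to\infty$, dominated convergence gives $yp\to m_2(\nu)$, $yR\to m_1(\nu)$ and $yI\to1$. By \eqref{eq:P2}, both $yq_\infty$ and $yQ$ tend to $\int P^2d\mu$. This limit is positive because $P$ has only two zeros. Hence $q_\infty\sim Q$. For $y\ge1$ we have $1\ge yI(y)\ge I(1)>0$ and $|yR(y)|\le\int|x|\,d\nu$, so
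\[
0\le q_n-q_\infty=\frac{(yR)^2}{yI\,(n\,yI+y)}\le\frac C{n+y}.
\]
This proves the lemma in this case.

Assume now that $m_4(\mu)=\infty$. Integrate the identity
\[
\frac1{x^2+y}=\frac1{1+y}-\frac{x^2-1}{(1+y)^2}+\frac{(x^2-1)^2}{(1+y)^2(x^2+y)}
\]
against $\mu$, and use $q_1=1+y-1/h_\mu$. As in \cite[Section 4.3]{Pan}, this gives
\[
q_1(y)=\frac1{(1+y)h_\mu(y)}\int\frac{(x^2-1)^2}{x^2+y}\,d\mu(x).
\]
The prefactor tends to one, and the integral lies between $Q(y)$ and $(1+1/y)Q(y)$. Hence $q_1\sim Q$. By monotone convergence $yQ\to\infty$, and therefore $yp\to\infty$ by \eqref{eq:sandwich}.

Fix $L>0$. Splitting the integral defining $R$ at $|x|=L$ and applying Cauchy--Schwarz to the outer part, we get
\[
|R|\le\frac Ly+\Bigl(\frac{p\,\nu(|x|>L)}y\Bigr)^{1/2},
\qquad\text{so}\qquad
\frac{yR^2}p\le\frac{2L^2}{yp}+2\nu(|x|>L).
\]
Let $y\to\infty$ and then $L\to\infty$. Since $yI\to1$, we obtain $R^2/I=o(p)$, that is, $q_\infty\sim p$. By \eqref{eq:sandwich}, $q_\infty\sim q_1\sim Q$, and the lemma holds with $C=0$.
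\end{proof}

\subsection{Entropy and Fisher information asymptotics}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Put $E_1(n)=2\Gamma(\mu_n\mid\bb)$ and $E_2(n)=\Psi(\mu_n\mid\bb)$, and abbreviate $u=1+y/n$. By \eqref{eq:integrals} and \eqref{eq:qn},
\begin{equation}\label{eq:E}
nE_k(n)=\int_0^\infty\bigl((u-q_n(y))^{-k}-u^{-k}\bigr)\,dy,\qquad k=1,2,
\end{equation}
and the integrand is nonnegative. By \eqref{eq:integrals}, the hypothesis for the relevant $k$ implies $\int_0^Mh_\mu^k\,dy<\infty$ for every $M$.

Assume first that the support has at least three points. Define
\begin{equation}\label{eq:L}
L_k(n)=k\int_0^\infty Q(y)\,u^{-k-1}\,dy=\int P(x)^2\,\kappa_k\Bigl(\frac{1+x^2}n\Bigr)\,d\mu(x),
\end{equation}
where the second equality follows from Tonelli's theorem and the substitution $y=nv$. Since $P$ does not vanish $\mu$-almost everywhere, $\int_0^\infty Q\,dy=\infty$. Thus $L_k(n)\to\infty$ by monotone convergence.

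Fix $\varepsilon\in(0,1)$. Choose $M$ as in Lemma \ref{lem:q}, and so large that $p\le\varepsilon$ on $[M,\infty)$.

\medskip
\noindent\textbf{The region $y\le M$.}
By \eqref{eq:sandwich}, $u-q_n\ge r_\mu$. Since $\mu\ne\delta_0$, we have $r_\mu(M)>0$. Lemma \ref{lem:r} gives $y\le Mr_\mu(y)/r_\mu(M)$ on $(0,M]$, and hence
\[
\frac1{u-q_n(y)}\le\frac1{r_\mu(y)}\le\Bigl(1+\frac M{r_\mu(M)}\Bigr)h_\mu(y).
\]
So this region contributes a bounded amount to \eqref{eq:E}, uniformly in $n$. The same holds for \eqref{eq:L}, because $Q$ is bounded.

\medskip
\noindent\textbf{The region $y\ge M$.}
Here $0\le q_n\le\varepsilon\le\varepsilon u$, so the mean value theorem gives
\[
k\,q_n\,u^{-k-1}\le(u-q_n)^{-k}-u^{-k}\le(1-\varepsilon)^{-k-1}\,k\,q_n\,u^{-k-1}.
\]
Apply Lemma \ref{lem:q}, noting that $\int_0^\infty(n+y)^{-1}u^{-k-1}dy=1/(k+1)$. Adding the two regions, we obtain
\[
(1-\varepsilon)L_k(n)-C_\varepsilon\le nE_k(n)\le\frac{1+\varepsilon}{(1-\varepsilon)^{k+1}}\,L_k(n)+C_\varepsilon,
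\]
with $C_\varepsilon$ independent of $n$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ shows that $nE_k(n)\sim L_k(n)$.

From its definition, $w\kappa_k(w)$ is at most one and tends to zero as $w\downarrow0$. Since $P^2/(1+x^2)$ is $\mu$-integrable, dominated convergence gives $L_k(n)/n\to0$.

\medskip
\noindent\textbf{Two-point laws.}
Suppose that $\mu$ is supported on the two roots of $x^2-ax-b$. Integrating this polynomial, and its product with $x$, gives $b=1$ and $a=m_3(\mu)$. So $P$ vanishes on the support, and $\nu=\delta_a$ by \eqref{eq:P2} and \eqref{eq:moments}. Then \eqref{eq:qn} gives
\[
q_n(y)=\frac{a^2}{n+a^2+y}\le\frac{a^2}n .
\]
For large $n$ the mean value bounds above therefore hold for all $y>0$, with $\varepsilon=a^2/n$. Substituting $y=nv$ in \eqref{eq:E}, we conclude that
\[
nE_k(n)\to ka^2\int_0^\infty\frac{dv}{(1+v)^{k+2}}=\frac{k}{k+1}\,a^2 .\qedhere
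\]
\end{proof}

\begin{corollary}\label{cor:rates}
Let $\mu\in\Pzo$. Assume $\Gamma(\mu)>-\infty$ in the statements about entropy, and $\Psi(\mu)<\infty$ in those about Fisher information.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Put $\Lambda=m_4(\mu)-1-m_3(\mu)^2$ if $m_4(\mu)<\infty$, and $\Lambda=\infty$ otherwise. Then
\[
\frac n{\log n}\,\Gamma(\mu_n\mid\bb)\to\frac\Lambda2,\qquad\frac n{\log n}\,\Psi(\mu_n\mid\bb)\to2\Lambda .
\]
In particular, each quantity is $O(\log n/n)$ if and only if $m_4(\mu)<\infty$.
\item If $\mu(|x|>z)\sim cz^{-\alpha}$ as $z\to\infty$, with $c>0$ and $2<\alpha<4$, then
\[
\Gamma(\mu_n\mid\bb)\sim C_\alpha\,n^{1-\alpha/2},\qquad
\Psi(\mu_n\mid\bb)\sim\alpha\,C_\alpha\,n^{1-\alpha/2},\qquad
C_\alpha=\frac{c\,\pi^2\alpha(\alpha-2)}{8\sin^2(\pi\alpha/2)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For two-point laws, $\Lambda=0$ and both quantities are $O(1/n)$. For the other laws we use $\Lambda=\int P^2d\mu$. The function $\kappa_k$ is decreasing, and $\kappa_k(w)\sim k\log(1/w)$ as $w\downarrow0$. Hence $\kappa_k((1+x^2)/n)/\log n$ tends to $k$ for each $x$, and is bounded uniformly in $x$ and $n\ge2$. So $L_k(n)/\log n\to k\Lambda$, by dominated convergence if $\Lambda<\infty$ and by Fatou's lemma otherwise.

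(b) Here $m_4(\mu)=\infty$. Put $\gamma=\alpha/2-1\in(0,1)$ and $f(v)=v^2/(1+v)$. The function $z^{\alpha/2}\mu(x^2>z)$ is bounded on $(0,\infty)$ and tends to $c$. By dominated convergence and an integration by parts,
\[
\int\frac{x^4\,d\mu(x)}{x^2+y}=y\int_0^\infty f'(v)\,\mu(x^2>yv)\,dv
\sim c\,y^{-\gamma}\int_0^\infty f'(v)\,v^{-\alpha/2}\,dv=Ay^{-\gamma},
\]
where $A=c\alpha\pi/(2\sin\pi\gamma)$. The left-hand side differs from $Q(y)$ by $O(1/y)$, so $Q(y)\sim Ay^{-\gamma}$. As $y^\gamma Q(y)$ is bounded, dominated convergence gives
\[
\frac{L_k(n)}n=k\int_0^\infty\frac{Q(nv)\,dv}{(1+v)^{k+1}}\sim An^{-\gamma}\,k\,\mathrm B(1-\gamma,k+\gamma),
\]
where $\mathrm B$ is the beta function. The constants follow from
\[
\mathrm B(1-\gamma,1+\gamma)=\frac{\pi\gamma}{\sin\pi\gamma},\qquad
2\,\mathrm B(1-\gamma,2+\gamma)=\frac\alpha2\,\mathrm B(1-\gamma,1+\gamma).\qedhere
\]
\end{proof}

\end{document}
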